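# A SHORT PROOF OF THE MELKMAN–RITOV THEOREM ON MINIMAX ESTIMATION OF A BOUNDED MEAN

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* 62F10, 62C20.
*Key words and phrases.* Minimax, restricted parameter space, Fisher information.

**1. Introduction.** Let $Y=\vartheta+X$ be observed, and let $\vartheta$ be estimated under squared error loss when it is known that $|\vartheta|\le s$. For standard normal $X$, Bickel (1981) and Levit (1980) found that the minimax risk is $1-\pi^2/s^2+o(1/s^2)$ as $s\to\infty$. The constant $\pi^2$ is the least Fisher information of a distribution on $[-1,1]$, attained by the density $\cos^2(\pi t/2)$ [Huber (1974)]. Melkman and Ritov (1987, Theorem 2) showed that the expansion holds whenever $EX=0$, $EX^2=1$ and $EX^4<\infty$. More generally, it holds when the law of $X$ ranges over a family satisfying the moment conditions (a)–(d) below. They also gave explicit estimates attaining it.

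This paper gives a simpler proof of their theorem, with the same hypotheses and the same estimates. The difficult half is the lower bound on the risk. The van Trees inequality, the usual shortcut, gives $1/(I+\pi^2/s^2)$, where $I$ is the Fisher information of $X$, and this misses even the leading term unless $X$ is normal. Melkman and Ritov therefore write the Bayes risk in terms of the integral of a ratio whose denominator, the marginal density of $Y$, degenerates near $\pm s$. They control the ratio by separate arguments in the middle of the interval, near its ends and outside it.

We avoid these estimates. With the help of an independent copy of $X$, the amount by which the average risk falls short of 1 is written as a difference of two integrals of squares. The first is bounded by the Cauchy–Schwarz inequality. The second has the favorable sign, so Fatou's lemma applies, and only its pointwise limit inside the interval is needed. No lower bound on the marginal density and no tail estimate is required. In the upper bound, a Taylor remainder replaces the integration by parts of the original proof and its boundary terms.

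The prior, the estimates and the plan of matching the two bounds are those of Bickel and of Melkman and Ritov. Writing a covariance by means of an independent copy is a classical device; see, e.g., Lehmann (1966). Working with the square root of a density goes back to Hájek and Le Cam; see Gassiat and Stoltz (2024) for its use in Bayesian lower bounds. Related asymptotics of the Bayes risk under small nonnormal noise are studied by Wu and Verdú (2011). The proof below invokes no result from these papers.

**2. Main results.** Throughout, $\mathbf K$ is a family of distributions on the line. There are constants $\gamma>0$, $\mu_{2+\gamma}<\infty$ and $\mu_4<\infty$ such that every $K\in\mathbf K$ satisfies

(a) $\int xK(dx)=0$,

(b) $V_K=\int x^2K(dx)\le1$,

(c) $\int|x|^{2+\gamma}K(dx)\le\mu_{2+\gamma}$,

and the family as a whole satisfies

(d) $\sup\{V_K\colon K\in\mathbf K,\ \int x^4K(dx)\le\mu_4\}=1$.

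An estimate is a Borel function $\delta\colon\mathbb R\to\mathbb R$. Its risk and maximum risk are

$$R(\delta,\vartheta,K)=\int[\delta(\vartheta+x)-\vartheta]^2K(dx),\qquad R_s(\delta)=\sup_{|\vartheta|\le s,\ K\in\mathbf K}R(\delta,\vartheta,K).$$

THEOREM 1 (Melkman and Ritov). *Assume* (a)–(d). *Let $0<a_s<1$ satisfy $a_s\to0$ and $a_ss^{\gamma/(3\gamma+2)}\to\infty$ as $s\to\infty$. Put*

$$\psi_s(y)=\begin{cases}(1-a_s)\pi\tan\left[(1-a_s)\dfrac{\pi y}{2}\right],&|y|<1+\dfrac{a_s}{2},\\[4pt]0,&\text{otherwise},\end{cases}\qquad \delta_s(y)=y-\frac1s\psi_s\Big(\frac ys\Big).$$

*Then $\{\delta_s\}$ is asymptotically minimax and its risk is $1-\pi^2/s^2+o(1/s^2)$. That is,*

$$\lim_{s\to\infty}s^2[1-R_s(\delta_s)]=\lim_{s\to\infty}s^2\Big[1-\inf_\delta R_s(\delta)\Big]=\pi^2.$$

PROOF. Two routine lemmas are stated where they are needed and proved in the Appendix.

We begin with the risk of $\delta_s$. Write $a=a_s$, $\psi=\psi_s$ and $p=\gamma/(1+\gamma)$. Then $0<p<\min(1,\gamma)$ and $p/(2+p)=\gamma/(3\gamma+2)<1/3$, so the hypothesis on $a_s$ gives

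$$a^{2+p}s^p\to\infty,\qquad a^3s\to\infty.\tag{1}$$

On the interval $|y|<1+a/2$ the function $\psi$ satisfies

$$2\psi'-\psi^2=(1-a)^2\pi^2.\tag{2}$$

LEMMA 2. *There is an absolute constant $C$ such that, for $|t|\le1$ and all real $h$, we have $|\psi'(t)|\le C/a^2$ and*

$$|\psi^2(t+h)-\psi^2(t)|\le\frac{C|h|}{a^3},\qquad|\psi(t+h)-\psi(t)-h\psi'(t)|\le\frac{C|h|^{1+p}}{a^{2+p}}.$$

Let $X\sim K\in\mathbf K$, so that $EX=0$, $E|X|\le1$ and $E|X|^{2+p}\le1+\mu_{2+\gamma}$. Apply the lemma with $h=X/s$, and then use (1) and (2). Uniformly in $|t|\le1$ and $K\in\mathbf K$,

$$\begin{aligned}R(\delta_s,st,K)&=V_K-\frac2sE\Big[X\psi\Big(t+\frac Xs\Big)\Big]+\frac1{s^2}E\psi^2\Big(t+\frac Xs\Big)\\&=V_K-\frac{2V_K\psi'(t)-\psi^2(t)}{s^2}+\frac1{s^2}\,O\Big(\frac1{a^{2+p}s^p}+\frac1{a^3s}\Big)\\&=1-\frac{(1-a)^2\pi^2}{s^2}-(1-V_K)\Big(1-\frac{2\psi'(t)}{s^2}\Big)+o\Big(\frac1{s^2}\Big).\end{aligned}$$

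Since $V_K\le1$ and $as\to\infty$, the product $(1-V_K)(1-2\psi'(t)/s^2)$ is nonnegative for all large $s$. Hence

$$\liminf_{s\to\infty}s^2[1-R_s(\delta_s)]\ge\pi^2.\tag{3}$$

We turn to the lower bound on the risk of an arbitrary estimate. Let $\varphi(t)=\cos(\pi t/2)$ for $|t|\le1$ and $\varphi(t)=0$ otherwise. This function has Lipschitz constant $\pi/2$, and $\int\varphi^2=1$, $\int(\varphi')^2=\pi^2/4$. We give $\vartheta/s$ the prior density $\varphi^2$. Condition (d) allows us to work with a single error distribution.

LEMMA 3. *There is a distribution $K_0$ with mean $0$, variance $1$ and finite fourth moment such that, for every $s>0$ and every estimate $\delta$,*

$$R_s(\delta)\ge r_s(\delta):=\int R(\delta,st,K_0)\varphi^2(t)\,dt.$$

Let $X,X'$ be independent with law $K_0$, and let $W=(X-X')^2$. Thus $EW=2$ and $EW^2<\infty$. For each real $y$ define the random variables

$$U=\varphi\Big(y-\frac Xs\Big),\qquad U'=\varphi\Big(y-\frac{X'}s\Big),\qquad Z=s(X-X')(U-U').$$

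The proof rests on the identity

$$E(UZ)=sE(XU^2).\tag{4}$$

To verify it, expand $UZ/s=XU^2-X'U^2-(XU)U'+U(X'U')$. The second term has mean zero. The means of the last two cancel, because $(X,U)$ and $(X',U')$ are independent and identically distributed.

Given an estimate $\delta$, put $f(y)=s[sy-\delta(sy)]$. The substitution $y=t+X/s$ gives

$$s^2r_s(\delta)=\int E\big[(sX-f(y))^2U^2\big]\,dy.$$

By (4) the integrand equals

$$s^2E(X^2U^2)-2f(y)E(UZ)+f^2(y)EU^2=s^2E(X^2U^2)-EZ^2+E\big(Z-f(y)U\big)^2.$$

Since $\int E(X^2U^2)\,dy=EX^2=1$, we obtain

$$s^2[1-r_s(\delta)]=\int EZ^2\,dy-\int E\big(Z-f(y)U\big)^2\,dy.\tag{5}$$

The first integral is finite. Indeed, applying the Cauchy–Schwarz inequality to $\varphi(y+h)-\varphi(y)=h\int_0^1\varphi'(y+vh)\,dv$ gives $\int[\varphi(y+h)-\varphi(y)]^2dy\le\pi^2h^2/4$. Taking $h=(X'-X)/s$,

$$\int EZ^2\,dy\le\frac{\pi^2}4EW^2.\tag{6}$$

Whatever the estimate, the second integral in (5) is at least $\int_{-1}^1m_s(y)\,dy$, where

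$$m_s(y)=\min_{c\in\mathbb R}E(Z-cU)^2\ge0.$$

Fix $|y|<1$ and let $s\to\infty$. Then $U\to\varphi(y)>0$ and $Z\to-W\varphi'(y)$, while $|U|\le1$ and $|Z|\le\pi W/2$. By dominated convergence, $EU^2>0$ for large $s$ and

$$m_s(y)=EZ^2-\frac{[E(UZ)]^2}{EU^2}\longrightarrow[\varphi'(y)]^2\operatorname{Var}W.$$

Fatou's lemma now gives $\liminf_s\int_{-1}^1m_s(y)\,dy\ge(\pi^2/4)\operatorname{Var}W$. Combining this with Lemma 3, (5) and (6),

$$\limsup_{s\to\infty}s^2\Big[1-\inf_\delta R_s(\delta)\Big]\le\frac{\pi^2}4\big(EW^2-\operatorname{Var}W\big)=\frac{\pi^2}4(EW)^2=\pi^2.\tag{7}$$

As $\inf_\delta R_s(\delta)\le R_s(\delta_s)$, the theorem follows from (3) and (7). □

We end with two comments on the role of condition (d).

First, the fourth moment makes $EW^2$ finite, and $EW^2$ then cancels in (7). This explains why the moment is assumed although its value does not appear in the answer. Melkman and Ritov show by an example that finiteness of all lower moments is not enough.

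Second, Lemma 3 is needed only when the supremum in (d) is not attained, a case that the original proof does not treat separately. Some such step is required, because the lower bound for a fixed distribution is not uniform over distributions with bounded fourth moment. For $s>4$, put mass $1/(2s^4)$ at each of $\pm4s$. Divide the remaining mass equally between $\pm c$, with $c\in(0,1)$ chosen to make the variance 1. The fourth moment is at most 257. Yet the estimate equal to $y-4s\operatorname{sgn}y$ for $|y|\ge3s$, and to $y$ otherwise, has risk $1-16/s^2$ for all $|\vartheta|\le s$, and $16>\pi^2$.

## APPENDIX

PROOF OF LEMMA 2. Here $C$ denotes an absolute constant that may change from one occurrence to the next. On $J=(-1-a/2,\,1+a/2)$ we have $(1-a)|y|\le1-a/2$, so

$$\cos[(1-a)\pi y/2]\ge\sin(\pi a/4)\ge a/2.$$

Hence $|\psi|\le2\pi/a$ on the whole line. By (2), on $J$ we have $|\psi'|\le C/a^2$ and $|\psi''|=|\psi\psi'|\le C/a^3$.

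If $|h|<a/2$, the segment from $t$ to $t+h$ lies in $J$. By Taylor's theorem the two differences in the lemma are at most $C|h|/a^3$ and $Ch^2/a^3$, respectively. If $|h|\ge a/2$, the triangle inequality bounds them by $C/a^2\le2C|h|/a^3$ and $C/a+C|h|/a^2\le3C|h|/a^2$. In both cases the second difference is at most

$$\frac Ca\min\Big\{\frac{|h|}a,\frac{h^2}{a^2}\Big\}\le\frac Ca\Big(\frac{|h|}a\Big)^{1+p}.\qquad\square$$

PROOF OF LEMMA 3. By (d), choose $K_n\in\mathbf K$ with fourth moments at most $\mu_4$ and $V_{K_n}\to1$. The sequence is tight, so we may assume that it converges weakly to a distribution $K_0$. The moment bound makes $x$ and $x^2$ uniformly integrable, so $K_0$ has mean 0 and variance 1. By the portmanteau theorem,

$$\int L\,dK_0\le\liminf_{n\to\infty}\int L\,dK_n\tag{A.1}$$

for every lower semicontinuous $L\colon\mathbb R\to[0,\infty]$. In particular, $K_0$ has fourth moment at most $\mu_4$.

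Now fix $s$ and $\delta$, and take

$$L(x)=\int[\delta(st+x)-st]^2\varphi^2(t)\,dt=\int[\delta(sy)-sy+x]^2\varphi^2\Big(y-\frac xs\Big)\,dy.$$

The last integrand is nonnegative and continuous in $x$, so $L$ is lower semicontinuous by Fatou's lemma. By Tonelli's theorem, $\int L\,dK_0=r_s(\delta)$ and $\int L\,dK_n\le R_s(\delta)$ for every $n$. The lemma follows from (A.1). □
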